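# Converse Theorems for Exceptional Families in $P_0$ Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complementarity problem without an exceptional family of elements has a solution. The converse holds for pseudomonotone functions, but fails already for $P_0$-matrices. We prove three converse theorems for the problems defined by $f-b$, where $f$ is an arbitrary continuous $P_0$-function and $b\in\mathbb{R}^n$. First, for all $b$ outside a meagre set of measure zero, the problem has at most one solution, and it is solvable if and only if it has no exceptional family. Second, the solution set is nonempty and bounded if and only if no nearby $b$ admits an exceptional family with any center. Both results hold for variational inequalities over Cartesian products. Third, if strict feasibility implies solvability for every $b$ and every nonnegative lower bound on the variables, then it also excludes exceptional families and implies boundedness of the solution set. This gives a nonlinear form of the Aganagić–Cottle theorem. For a $P_0$-matrix, exceptional families occur exactly at the infeasible $b$ if and only if the matrix is in $Q_0$. We also show that, with one additional variable, every $C^2$ complementarity problem can be given convex components while preserving its solutions and the existence of an exceptional family.

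**Key words:** Complementarity problem; Exceptional family of elements; $P_0$-function; Generic uniqueness; Tikhonov regularization

## 1. Introduction

Many existence theorems in complementarity theory follow from one alternative, due to Smith [18] and to Isac, Bulavski and Kalashnikov [10]: a continuous complementarity problem has a solution or an exceptional family of elements (EFE). Isac and Obuchowska [12] showed that several classical hypotheses exclude such families. Obuchowska [14] considered functions whose components are convex outside a compact set. She derived tests for the existence and nonexistence of an EFE from recession cones, arranged them into an algorithm for linear problems, and examined these cones for $P$- and $P_0$-functions.

When a test of this kind finds an EFE, the alternative says nothing about solvability. It is therefore important to know which solvable problems the method misses. For pseudomonotone functions it misses none [3, 11], and related results are available for $P_*$-functions [21, 22]. For $P_0$-functions, the standard class in the theory of regularization and smoothing methods, the known result is that a nonempty and *bounded* solution set excludes an EFE [5, 6, 8, 15]. Boundedness cannot be omitted. For $f(x)=(x_2,0)$ and $b=(1,0)$, the problem defined by $f-b$ is solvable, yet the points $(k,0)$ form an EFE (cf. [6]).

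In this paper we determine how far the converse holds for continuous $P_0$-functions.

* Theorem 2.1 shows that for almost every $b$ there is at most one solution, and that solvability is then equivalent to the absence of an EFE. The uniqueness assertion is the $P_0$ counterpart of Zarantonello's theorem for monotone operators [20].
* Theorem 2.2 identifies the interior of the set of those $b$ that admit no EFE with any center. It consists precisely of the $b$ with a nonempty bounded solution set. This is the counterpart of Rockafellar's local boundedness theorem [16].
* Theorem 3.1 shows that if strict feasibility implies solvability for all $b$ and all lower bounds $x\geqslant a\geqslant0$, then it also implies the absence of an EFE and the boundedness of the solution set. A consequence is a nonlinear extension of the identity $P_0\cap Q=P_0\cap R_0$ of Aganagić and Cottle [1]. An extension to homogeneous polynomial $P_0$-functions appears in [9].
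* Theorem 3.2 removes strictness from the statement about exceptional families when $f$ is piecewise affine. Thus the EFE test decides solvability for every $b$ on the class $P_0\cap Q_0$, which was characterized in [2].

Generic properties of smooth problems go back to Saigal and Simon [17]. For locally Lipschitz $f$, Theorem 2.1 could also be deduced from the area formula and the results of [5, 8]. That argument is unavailable for continuous $f$, and we use instead an induction on partial regularizations. To our knowledge, Theorems 2.2 and 3.1 are new even for polynomial functions, and Theorem 3.2 is new for matrices.

Section 2 contains the first two converse theorems, and Section 3 the results involving feasibility. Section 4 shows why the convexity assumed in [14] is not enough by itself. Examples delimiting the results are given in Section 5, followed by final remarks.

We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{id}$ for the identity map and $e$ for the vector of ones. Vector inequalities are componentwise, and $t^+=\max\{t,0\}$. A null set is a set of Lebesgue measure zero.

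## 2. Exceptional Families of Elements for $P_0$-Functions

Let $X=X_1\times\dots\times X_m\subset\mathbb{R}^n$, where each $X_\nu\subset\mathbb{R}^{n_\nu}$ is nonempty, closed and convex. The subscript $\nu$ refers to blocks, and $i,j$ refer to coordinates. For continuous $h:X\to\mathbb{R}^n$ we consider

$$VI(h):\quad\text{find } x\in X \text{ such that } \langle h(x),y-x\rangle\geqslant0 \text{ for all } y\in X.$$

Since $X$ is a product, the condition is equivalent to

$$\langle h_\nu(x),y_\nu-x_\nu\rangle\geqslant0\quad\text{for all } y\in X \text{ and all }\nu. \tag{1}$$

If every $X_\nu$ equals $\mathbb{R}_+$, this is the nonlinear complementarity problem.

DEFINITION 2.1. [7, 13]. A function $f:X\to\mathbb{R}^n$ is a *$P_0$-function* if for all $x\neq y$ in $X$ there is a block $\nu$ with $x_\nu\neq y_\nu$ and $\langle x_\nu-y_\nu,f_\nu(x)-f_\nu(y)\rangle\geqslant0$.

For $m=1$ these are the monotone functions. The property is preserved by adding a constant vector or a nonnegative diagonal linear map.

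DEFINITION 2.2. A sequence $x^k\in X$ is an *EFE for $h$ with center $a\in X$* if $\|x^k\|\to\infty$ and each $x^k$ solves $VI(h+\mu_k(\mathrm{id}-a))$ for some $\mu_k>0$.

For $X=\mathbb{R}^n_+$ and $a=0$ this is the notion used in [10, 14].

LEMMA 2.1. (cf. [10, 18]). *If $h$ is continuous and has no EFE with some given center $a\in X$, then $VI(h)$ is solvable.*

*Proof.* By the Hartman–Stampacchia theorem, the variational inequality on $X\cap\{\|x-a\|\leqslant k\}$ has a solution $x^k$. The point $a\in X$ is interior to the ball, so the normal cone of the intersection is the sum of the two normal cones. Hence $x^k$ solves $VI(h+\mu_k(\mathrm{id}-a))$ for some $\mu_k\geqslant0$, where $\mu_k=0$ unless $\|x^k-a\|=k$. As there is no EFE, some $\mu_k$ is zero. □

For the rest of this section, $f$ is a continuous $P_0$-function on $X$.

We call a sequence $x^k\in X$ *split* if there is a nonempty set $U$ of blocks such that $\|x^k_\nu\|\to\infty$ for $\nu\in U$, while $x^k_\nu$ converges to some $y_\nu$ for $\nu\notin U$. Every unbounded sequence has a split subsequence. The following lemma refines the familiar device of freezing the bounded coordinates, used for instance in [6].

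LEMMA 2.2. *Let $w\in X$, $x^k\in X$ and $\|x^k\|\to\infty$. It is impossible that every block $\nu$ satisfies one of the following conditions:*

*(a) $x^k_\nu\to w_\nu$;*

*(b) $x^k_\nu\neq w_\nu$ for large $k$, and*
$$\limsup_{k\to\infty}\frac{\langle x^k_\nu-w_\nu,\ f_\nu(x^k)-f_\nu(w)\rangle}{\|x^k_\nu-w_\nu\|}<0 .$$

*Proof.* Suppose otherwise. Put $w^k_\nu=x^k_\nu$ in the blocks satisfying (a), and $w^k_\nu=w_\nu$ in the others. Then $w^k\in X$ and $w^k\to w$. Hence $f(w^k)\to f(w)$, and $w^k\neq x^k$ for large $k$. By (b), for large $k$ we have
$$\langle x^k_\nu-w^k_\nu,\ f_\nu(x^k)-f_\nu(w^k)\rangle<0$$
in every block in which $x^k$ and $w^k$ differ. This contradicts Definition 2.1. □

The next two lemmas are essentially known [5–8, 15]. We include short proofs.

LEMMA 2.3. *(i) Suppose that $x^k$ solves $VI(f-b^k+\mu_k(\mathrm{id}-a))$, where $a\in X$, $\mu_k\geqslant0$ and $\{b^k\}$ is bounded. If $\|x^k\|\to\infty$, then $\mu_k\to0$.*

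*(ii) For $\mu>0$ and $c\in\mathbb{R}^n$, the problem $VI(f+\mu\,\mathrm{id}-c)$ has exactly one solution, and it depends continuously on $(\mu,c)$.*

*Proof.* (i) Otherwise, pass to a split subsequence on which $\mu_k\geqslant\mu_0>0$. Let $w_\nu=a_\nu$ for $\nu\in U$ and $w_\nu=y_\nu$ for $\nu\notin U$. For $\nu\in U$, inequality (1) bounds the quotient in (b) from above by
$$\|b^k-f(w)\|-\mu_0\|x^k_\nu-a_\nu\|,$$
which tends to $-\infty$. This contradicts Lemma 2.2.

(ii) Fix $a\in X$ and write $f+\mu\,\mathrm{id}-c=f-(c-\mu a)+\mu(\mathrm{id}-a)$. By (i) this function has no EFE, so a solution exists. By (1), two solutions $x,y$ satisfy
$$\langle x_\nu-y_\nu,\ f_\nu(x)-f_\nu(y)\rangle\leqslant-\mu\|x_\nu-y_\nu\|^2$$
in every block, so $x=y$. By (i) the solution is locally bounded in $(\mu,c)$. Since limits of solutions are solutions, it is continuous. □

Given $b$ and $a$, let $x(\mu)$ denote the solution of $VI(f-b+\mu(\mathrm{id}-a))$. This is the *Tikhonov trajectory*. By Lemma 2.3, $f-b$ has an EFE with center $a$ exactly when $x(\mu)$ is unbounded as $\mu\downarrow0$.

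LEMMA 2.4. *Let $h$ be a continuous $P_0$-function. Let $V\subset\mathbb{R}^n$ be a bounded open set that contains a solution of $VI(h)$ and has no solution on its boundary. Then there is $\delta>0$ such that, for every continuous $P_0$-function $g$ with $\|g-h\|<\delta$ on $X\cap\overline V$, the solution set of $VI(g)$ is nonempty and contained in $V$.*

*Proof.* Let $\Pi$ be the projection onto $X$. The residual $\|x-\Pi(x-h(x))\|$ vanishes exactly at the solutions. Choose $\delta>0$ so that it exceeds $3\delta$ on the compact set $X\cap\partial V$. Put $\rho=\sup_{x\in V}\|x\|$ and
$$P=\{(\mu,c):\ 0<\mu<\delta/\rho,\ \|c\|<\delta\}.$$
Let $R(\mu,c)$ be the solution of $VI(g+\mu\,\mathrm{id}-c)$. Because $\Pi$ is nonexpansive, the connected set $R(P)$ does not meet $\partial V$.

If $\bar x\in V$ solves $VI(h)$, then $\bar x=R(\mu,\ g(\bar x)-h(\bar x)+\mu\bar x)$. These parameters belong to $P$ for small $\mu$, so $R(P)\subset V$. A cluster point of $R(\mu,0)$ as $\mu\downarrow0$ now solves $VI(g)$. Finally, every solution $y$ of $VI(g)$ equals $R(\mu,\mu y)$, and taking $\mu$ small gives $y\in V$. □

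Let $S(b)$ be the solution set of $VI(f-b)$, and define
$$\begin{aligned}
\mathcal S&=\{b: S(b)\neq\emptyset\},\\
\mathcal B&=\{b: S(b)\text{ is nonempty and bounded}\},\\
\mathcal E&=\{b: f-b\text{ has no EFE with any center } a\in X\}.
\end{aligned}$$
For $b\in\mathcal B$, apply Lemma 2.4 to $h=f-b$ and an open ball containing $S(b)$. Taking $g=f-b'$ with $b'$ near $b$, and then $g=f-b+\mu(\mathrm{id}-a)$ with small $\mu$, we obtain with Lemma 2.1 that

$$\mathcal B\text{ is open},\qquad \mathcal B\subset\mathcal E\subset\mathcal S. \tag{2}$$

The next two theorems are converses of these inclusions.

THEOREM 2.1. *Let $f$ be a continuous $P_0$-function on $X$. There is a meagre null set $Z\subset\mathbb{R}^n$ such that, for every $b\notin Z$, one of the following holds.*

*(i) $VI(f-b)$ has exactly one solution $x^*$ and no EFE with any center. If continuous $P_0$-functions $g^k$ converge to $f-b$ uniformly on compact sets, then the solution sets of $VI(g^k)$ are eventually nonempty and contained in any given neighborhood of $x^*$. In particular, $x(\mu)\to x^*$ as $\mu\downarrow0$ for every center.*

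*(ii) $VI(f-b)$ has no solution, and $\|x(\mu)\|\to\infty$ as $\mu\downarrow0$ for every center.*

*Proof.* For $I\subset\{1,\dots,n\}$, let $J$ be its complement. Let $D_I$ be the diagonal matrix with entries $1$ on $I$ and $0$ on $J$. For $r\in\mathbb{R}^I$ and $c\in\mathbb{R}^J$, let $\Sigma_I(r,c)$ be the solution set of the variational inequality defined by the $P_0$-function
$$x\mapsto f(x)+D_Ix-(r,c).$$

We first observe that

$$x,y\in\Sigma_I(r,c),\quad x_J=y_J\quad\Longrightarrow\quad x=y. \tag{3}$$

Indeed, in this situation $D_I(x-y)=x-y$. Thus (1) gives $\langle x_\nu-y_\nu,f_\nu(x)-f_\nu(y)\rangle\leqslant-\|x_\nu-y_\nu\|^2$ in every block, and the $P_0$ property forces $x=y$.

We prove the following claim by induction on $|J|$.

*For every $r\in\mathbb{R}^I$ there is a $\sigma$-compact null set in $\mathbb{R}^J$, empty if $J=\emptyset$, such that $\Sigma_I(r,c)$ has at most one point for all $c$ outside it.*

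For $J=\emptyset$ this is (3). Let $J\neq\emptyset$ and fix $r$. For $j\in J$ and rational $t$, put
$$Z_{j,t}=\{c\in\mathbb{R}^J:\ \text{some } x\in\Sigma_I(r,c)\text{ satisfies } x_j+c_j=t\}.$$
This set is the projection of a closed set of pairs $(x,c)$, so it is $\sigma$-compact.

If $x_j+c_j=t$, then $f_j(x)-c_j=f_j(x)+x_j-t$. Hence any point $x$ occurring in the definition of $Z_{j,t}$ belongs to
$$\Sigma_{I\cup\{j\}}\big((r,t),\,c_{J\setminus\{j\}}\big).$$
By induction, this set has at most one point for almost every $c_{J\setminus\{j\}}$. That point determines $c_j=t-x_j$. Thus almost every line parallel to the $j$-th axis meets $Z_{j,t}$ at most once. (If $|J|=1$, then $Z_{j,t}$ itself has at most one point.) By Fubini's theorem, $Z_{j,t}$ is null.

Now let $c$ lie outside the countable union of the sets $Z_{j,t}$, and write $\Sigma=\Sigma_I(r,c)$. For each $j\in J$, the function $x_j+c_j$ takes no rational value on $\Sigma$. It is therefore constant on every connected subset of $\Sigma$. By (3), $\Sigma$ is totally disconnected. It is also closed, hence locally compact, and so its topology has a base of compact relatively open sets.

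Suppose that $x\neq y$ belong to $\Sigma$. Choose a compact relatively open set $C\subset\Sigma$ with $x\in C$ and $y\notin C$. There is a bounded open set $V\supset C$ with $\overline V\cap\Sigma=C$. Lemma 2.4, with $g=h=f+D_I-(r,c)$, gives $\Sigma\subset V$. This contradicts $y\notin C$ and proves the claim.

Take $I=\emptyset$. We obtain a $\sigma$-compact null set $Z$ outside which $S(b)$ has at most one point. Compact null sets are nowhere dense, so $Z$ is meagre. If $S(b)=\{x^*\}$, then (i) follows from (2) and from Lemma 2.4 applied to small balls around $x^*$. If $S(b)=\emptyset$, then (ii) holds, since a cluster point of $x(\mu)$ as $\mu\downarrow0$ would be a solution. □

In the case of one-dimensional blocks, the uniqueness assertion characterizes the class.

COROLLARY 2.1. *A continuous function $f:\mathbb{R}^n_+\to\mathbb{R}^n$ is a $P_0$-function if and only if, on every product of compact intervals in $\mathbb{R}^n_+$ (single points being allowed as intervals), $VI(f-b)$ has exactly one solution for almost every $b$.*

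*Proof.* Necessity follows from Theorem 2.1, since solutions exist on compact convex sets. Suppose that $f$ is not a $P_0$-function. Then there are $x\neq y$ with $(x_i-y_i)(f_i(x)-f_i(y))<0$ whenever $x_i\neq y_i$. On the smallest box containing $x$ and $y$, both points are solutions, provided that $b_i$ lies strictly between $f_i(x)$ and $f_i(y)$ for these $i$. Such vectors $b$ form a nonempty open set. □

THEOREM 2.2. *For every continuous $P_0$-function on $X$,*
$$\mathcal B=\operatorname{int}\mathcal E .$$
*More precisely, if $S(p)$ is unbounded, then there are a center $a\in X$ and a vector $u\neq0$ such that, for every $\varepsilon>0$, the trajectory for $b=p+\varepsilon u$ satisfies*

$$\|x(\mu)-a\|\geqslant\varepsilon/\mu\quad\text{for all }\mu>0. \tag{4}$$

*Proof.* Take a split sequence $x^k\in S(p)$ such that $x^k_\nu/\|x^k_\nu\|\to u_\nu$ for $\nu\in U$. For $\nu\notin U$, put $u_\nu=0$ and $a_\nu=y_\nu$. For $\nu\in U$, choose any $a_\nu\in X_\nu$.

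Fix $\varepsilon,\mu>0$, let $w=x(\mu)$, and suppose that $\mu\|w-a\|<\varepsilon$. Applying (1) to $x^k$ and to $w$ gives
$$\langle x^k_\nu-w_\nu,\ f_\nu(x^k)-f_\nu(w)\rangle\leqslant\langle x^k_\nu-w_\nu,\ -\varepsilon u_\nu+\mu(w_\nu-a_\nu)\rangle .$$
If $\nu\in U$, the upper limit in condition (b) is therefore at most $-\varepsilon+\mu\|w-a\|<0$. If $\nu\notin U$ and $w_\nu\neq y_\nu$, it is at most $-\mu\|w_\nu-y_\nu\|<0$. All remaining blocks satisfy (a). This contradicts Lemma 2.2 and proves (4).

If $p\in\operatorname{int}\mathcal E$, then $S(p)$ is nonempty by (2) and bounded by (4). The opposite inclusion follows from (2). □

For monotone $f$ one has $\mathcal E=\mathcal S$, and Theorem 2.2 becomes the classical identity $\mathcal B=\operatorname{int}\mathcal S$. That identity is false for $P_0$-functions, as Example 5.2 shows.

## 3. Feasibility and Exceptional Families for Nonlinear and Linear Problems

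In this section all blocks are one-dimensional, and $f:\mathbb{R}^n_+\to\mathbb{R}^n$. For $a\geqslant0$ and $b\in\mathbb{R}^n$ we consider

$$NCP(a,b):\quad x\geqslant a,\quad f(x)\geqslant b,\quad\langle x-a,\ f(x)-b\rangle=0 .$$

This is $VI(f-b)$ on $X=a+\mathbb{R}^n_+$. Its exceptional families are taken with center $a$. The problem is *feasible* if $f(z)\geqslant b$ for some $z\geqslant a$, and *strictly feasible* if $f(z)>b$ for some $z\geqslant a$.

THEOREM 3.1. *For a continuous $P_0$-function $f$, the following statements are equivalent.*

*(i) For every $a\geqslant0$, each $b$ for which $NCP(a,b)$ is strictly feasible is a limit of vectors $b'$ for which $NCP(a,b')$ is solvable.*

*(ii) Every strictly feasible $NCP(a,b)$ is solvable.*

*(iii) No strictly feasible $NCP(a,b)$ has an EFE.*

*(iv) Every strictly feasible $NCP(a,b)$ has a nonempty bounded solution set.*

*Proof.* The implications (iv) ⇒ (iii) ⇒ (ii) ⇒ (i) follow from (2) and Lemma 2.1.

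Assume (i). This hypothesis is inherited by the translates $f(a+\cdot)$, so it suffices to prove (iv) for a strictly feasible problem $NCP(0,p)$. We show that if $x^k$ solves $NCP(0,p^k)$ and $p^k\to p$, then $\{x^k\}$ is bounded. By (i) such a sequence exists, and its cluster points then solve $NCP(0,p)$. The choice $p^k=p$ gives boundedness of the solution set.

Suppose that $\{x^k\}$ is unbounded, and pass to a split subsequence. Call a set $J$ of indices, disjoint from $U$, *admissible* if there is $z\geqslant0$ with

$$z_j\geqslant y_j\quad(j\in J),\qquad f_i(z)>p_i\quad(i\notin J). \tag{5}$$

The empty set is admissible by strict feasibility. Choose a maximal admissible set $J$ and a corresponding point $z$. Put $a_j=y_j$ for $j\in J$ and $a_i=0$ for $i\notin J$. The inequalities
$$p_i<b_i<f_i(z)\quad(i\notin J),\qquad b_j<\min\{p_j,f_j(z)\}\quad(j\in J)$$
define a nonempty open set of vectors $b$ for which $NCP(a,b)$ is strictly feasible. By (i), for one such $b$ there is a solution $w$.

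The point $w$ also satisfies (5). If $w_i\geqslant y_i$ for some $i\notin J\cup U$, then $J\cup\{i\}$ would be admissible. Hence $w_i<y_i$ for all $i\notin J\cup U$. It follows that $x^k_i>w_i\geqslant0$ for every $i\notin J$ and all large $k$. Complementarity gives
$$f_i(x^k)=p^k_i\to p_i<b_i\leqslant f_i(w),$$
so every $i\notin J$ satisfies condition (b) of Lemma 2.2.

Let $j\in J$. If $w_j=y_j$, condition (a) holds. Otherwise $w_j>y_j=a_j$. Then $x^k_j<w_j$ for large $k$, and
$$f_j(w)=b_j<p_j\leqslant\liminf_{k\to\infty}f_j(x^k).$$
Thus (b) holds for $j$. We have contradicted Lemma 2.2. □

COROLLARY 3.1. *For a continuous $P_0$-function $f$, the following statements are equivalent.*

*(i) $NCP(a,b)$ is solvable for all $a\geqslant0$ and all $b$.*

*(ii) None of these problems has an EFE.*

*(iii) For every $a\geqslant0$, the solutions of $NCP(a,b)$ remain bounded when $b$ ranges over a bounded set.*

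*Proof.* Lemma 2.1 gives (ii) ⇒ (i). Under (i) every problem is strictly feasible, since $NCP(a,b+e)$ is solvable. Theorem 3.1 then gives (ii) and shows that all solution sets are bounded. Lemma 2.4 makes the bound locally uniform in $b$, which yields (iii).

Finally, suppose that the boundedness in (iii) holds for some fixed $a$. For that $a$, the set $\mathcal S=\mathcal B$ is closed. It is open by (2) and contains $f(a)$. Hence it equals $\mathbb{R}^n$. □

If $f(x)=Ax$, then $NCP(a,b)$ is a translate of $NCP(0,b-Aa)$. In that case (i) means $A\in Q$ and (iii) means $A\in R_0$, so we recover the theorem of [1].

We call $f$ *piecewise affine* if $\mathbb{R}^n_+$ is a finite union of closed polyhedra on each of which $f$ is affine. This includes all functions with finite polyhedral convex components.

THEOREM 3.2. *Let $f$ be a piecewise affine $P_0$-function. Then every feasible $NCP(a,b)$, $a\geqslant0$, is solvable if and only if no feasible $NCP(a,b)$, $a\geqslant0$, has an EFE.*

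*Proof.* Sufficiency follows from Lemma 2.1. For necessity, note that the triples $(a,b,x)$ with $x$ solving $NCP(a,b)$ form a finite union of polyhedra. By Hoffman's error bound, there is a constant $C_0$ such that every solvable $NCP(a,b)$ has a solution of norm at most $C_0(1+\|a\|+\|b\|)$.

After a translation, suppose that a feasible problem $NCP(0,b)$ has a split EFE $\{x^k\}$. By Lemma 2.3, $\mu_k\to0$. For $J$ disjoint from $U$, define $a^{k,J}$ and $b^J$ by
$$(a^{k,J}_j,\ b^J_j)=(x^k_j,\ b_j-1)\quad(j\in J),\qquad (a^{k,J}_i,\ b^J_i)=(0,\ b_i)\quad(i\notin J).$$
These data are bounded independently of $k$ and $J$. Hence there is $C$ such that each feasible $NCP(a^{k,J},b^J)$ has a solution of norm at most $C$.

Fix $k$ so large that $x^k_i>C$ for $i\in U$ and $\mu_kx^k_j<1$ for $j\notin U$. Write $x=x^k$ and $\mu=\mu_k$. Choose a maximal set $J$, disjoint from $U$, for which $NCP(a^{k,J},b^J)$ is feasible. The empty set has this property. Let $w$ be a solution with $\|w\|\leqslant C$.

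For $i\notin J\cup U$ we have $w_i<x_i$, since otherwise $w$ would be feasible for the problem associated with $J\cup\{i\}$. For $i\in U$ the same inequality follows from the choice of $k$. Consequently,
$$x_i>w_i\geqslant0,\qquad f_i(x)=b_i-\mu x_i<b_i\leqslant f_i(w)\qquad(i\notin J).$$
If $j\in J$ and $w_j\neq x_j$, then $w_j>x_j=a^{k,J}_j$, and
$$f_j(w)=b_j-1<b_j-\mu x_j\leqslant f_j(x).$$
The distinct points $x$ and $w$ therefore violate the $P_0$ property. □

Recall that $A\in Q_0$ if every feasible linear complementarity problem with matrix $A$ is solvable [4].

COROLLARY 3.2. *Let $A$ be a $P_0$-matrix. Then $A\in Q_0$ if and only if, for every $b$, the function $Ax-b$ has an EFE with center $0$ exactly when the system $x\geqslant0$, $Ax\geqslant b$ is inconsistent. In that case the Tikhonov trajectory with center $0$ converges to a solution for every feasible $b$.*

*Proof.* An infeasible problem has an EFE by Lemma 2.1, so the equivalence follows from Theorem 3.2. A bounded semialgebraic curve $x(\mu)$ has a limit as $\mu\downarrow0$, an observation used in [19]. This limit is a solution. □

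Thus, for $A\in P_0\cap Q_0$, an EFE found by a procedure such as the one in [14] proves that the problem is infeasible.

## 4. Functions with Convex Components

The preceding results use no convexity of $f$. The next theorem shows that convex components alone do not simplify the question of whether an EFE exists. All problems in this section are posed on the nonnegative orthant, with center $0$.

THEOREM 4.1. *Let $f:\mathbb{R}^n\to\mathbb{R}^n$ be of class $C^2$. There is $g:\mathbb{R}^{n+1}_+\to\mathbb{R}^{n+1}$ with convex components such that:*

*(i) $g(x,v)-ve$ is bounded;*

*(ii) $(x,v)\mapsto x$ is a bijection between the solution sets of the complementarity problems for $g$ and for $f$;*

*(iii) $g$ has an EFE if and only if $f$ has one.*

*Proof.* On $\mathbb{R}^n_+$, let $\varphi(x)=\sum_j(1-\exp(-x_j))$. Then $0\leqslant\varphi\leqslant n$, and the least eigenvalue of $-\nabla^2\varphi(x)$ is at least $\exp(-\|x\|)$. Put $\sigma(t)=t/(1+t)$ and $\rho=5n^{3/2}$. Choose a smooth function $\chi$ with values in $[0,1]$, equal to $0$ for $\|x\|\leqslant\rho$ and to $1$ for $\|x\|\geqslant\rho+1$.

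Given $\eta>0$, there is a smooth function $\omega>0$ such that $F=\omega f$ and its derivatives up to order two are bounded by $\eta\exp(-\|x\|)$. To construct $\omega$, take a locally finite smooth partition of unity with compact supports, and add its members with sufficiently small positive weights. Define
$$\lambda(x)=-\chi(x)\frac{\langle x,F(x)\rangle}{\|x\|^2},\qquad G=F+\varphi\,\sigma(\lambda)\,e,$$
with $\lambda(0)=0$. The functions $\varphi$ and $\chi(x)x/\|x\|^2$ are bounded on the orthant, together with their first two derivatives. So for small $\eta$ we have $|\lambda|\leqslant1/2$ and $\|\nabla^2G_i(x)\|\leqslant\exp(-\|x\|)$. The functions
$$g_i(x,v)=G_i(x)+v-\varphi(x)\quad(i\leqslant n),\qquad g_{n+1}(x,v)=v-\varphi(x)$$
are then convex and satisfy (i).

For $\mu\geqslant0$, the point $(x,v)$ solves the problem for $g+\mu\,\mathrm{id}$ exactly when $v=\varphi(x)/(1+\mu)$ and

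$$0\leqslant x\ \perp\ F(x)+\mu x+\varphi(x)\big(\sigma(\lambda(x))-\sigma(\mu)\big)e\geqslant0. \tag{6}$$

Suppose that $\mu=0$ or $\|x\|\geqslant\rho+1$. We claim that (6) is then equivalent to

$$0\leqslant x\ \perp\ F(x)+\mu x\geqslant0. \tag{7}$$

It suffices to show that each of (6) and (7) implies $\lambda(x)=\mu$. This is clear if $\chi(x)=0$. Otherwise $\|x\|>\rho$, and since $\chi(x)\mu=\mu$,
$$\lambda(x)-\mu=-\chi(x)\frac{\langle x,F(x)+\mu x\rangle}{\|x\|^2}.$$
Under (7) the right side is zero. Under (6), the bound $|\sigma'|\leqslant4$ on $[-1/2,\infty)$ gives
$$|\lambda(x)-\mu|\leqslant\frac{4n^{3/2}}{\|x\|}\,|\lambda(x)-\mu|\leqslant\tfrac45|\lambda(x)-\mu|.$$
This proves the claim.

Finally, $F(x)+\mu x$ is a positive multiple of $f(x)+(\mu/\omega(x))x$, and $0\leqslant v\leqslant n$. The case $\mu=0$ gives (ii), and the case of large $\|x\|$ gives (iii). □

By (i), the recession functions of the components of $g$ do not depend on $f$. Hence they determine neither solvability nor the existence of an EFE.

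## 5. Examples

A function of two variables is a $P_0$-function if $f_1$ is a nondecreasing function of $x_1$ alone and $f_2$ is nondecreasing in $x_2$. This applies to Examples 5.1 and 5.4. All trajectories below have center $0$.

EXAMPLE 5.1. *The null set in Theorem 2.1 can be dense in an open set, and it can have full Hausdorff dimension.*

Let $\gamma$ be the Cantor function, extended by $1$ beyond $[0,1]$, and let $\psi$ be the distance to the Cantor set. Put $f(x)=(\gamma(x_1),\psi(x_1)x_2)$, and let $0<b_1<1$, $b_2>0$. A solution exists exactly when $\gamma$ takes the value $b_1$ outside the Cantor set, that is, when $b_1$ is dyadic. On the other hand, $x_1(\mu)$ tends to $\min\gamma^{-1}(b_1)$, where $\psi$ vanishes. Hence
$$x_2(\mu)=\frac{b_2}{\psi(x_1(\mu))+\mu}\to\infty .$$
Solvable problems with an EFE are therefore dense in this strip.

Next, let $f(x)=(x_1,h(x_1))$, where $h$ is a continuous function on $\mathbb{R}_+$ whose graph has Hausdorff dimension two. For every $b$ on this graph, $S(b)$ is a half-line.

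EXAMPLE 5.2. *A $P_0$-function on $\mathbb{R}^5_+$ with convex polynomial components can have an EFE although $NCP(0,b)$ is solvable for every $b$.*

Let $\theta=(x_1-1)^2+(x_2-1)^2$ and
$$f(x)=\big(x_1+x_2,\ \ x_1+x_2,\ \ (x_3+\theta)^2-x_4-x_5,\ \ x_5,\ \ x_3^2-x_4\big).$$
The components are convex on the orthant. The Jacobian is block triangular, with diagonal blocks
$$\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad\begin{pmatrix}2(x_3+\theta)&-1&-1\\0&0&1\\2x_3&-1&0\end{pmatrix}.$$
Each principal minor of the second block is one of $0$, $1$, $2x_3$, $2(x_3+\theta)$ and $2\theta$. A differentiable function whose Jacobian has nonnegative principal minors on an open rectangle is a $P_0$-function there [13]. By continuity, $f$ is a $P_0$-function on $\mathbb{R}^5_+$.

For every $b$, the first two complementarity conditions have a solution with $x_1x_2=0$, and hence with $\theta\geqslant1$. Fix this $\theta$ and consider the remaining problem in $(x_3,x_4,x_5)$, with right-hand sides in a bounded set. Feasibility bounds $x_4$ and $x_5$ in terms of $x_3$. If $x_3$ were large at a solution, then $f_3=b_3$ and $f_5\geqslant b_5$ would give
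$$x_5\geqslant2\theta x_3+\theta^2+b_5-b_3>0 .$$
Complementarity would then give $x_4=x_3^2-b_5>0$ and $x_5=b_4$, which is impossible for large $x_3$. The solutions are therefore uniformly bounded. By the last paragraph of the proof of Corollary 3.1, the remaining problem is always solvable. Thus $\mathcal S=\mathbb{R}^5$.

Now take $b=(2,2,0,1,0)$. Then $x_1(\mu)=x_2(\mu)=2/(2+\mu)\to1$. A cluster point of the trajectory would be a solution with $\theta=0$. At such a point $x_5\geqslant1$, so $x_4=x_3^2$ and $f_3=-x_5<0$, a contradiction. Hence there is an EFE, and $S(b)$ is unbounded by (2). In particular, the lower bounds $a$ cannot be omitted from Theorem 3.1 or Corollary 3.1.

EXAMPLE 5.3. *A single fixed center does not suffice in Theorem 2.2.*

Let $\theta=(x_1-2)^2+(x_2-1)^2$ and $f(x)=(x_1+x_2,\ x_1+x_2,\ \theta x_3)$. This is a $P_0$-function on $\mathbb{R}^3_+$. For every $b$, the pair $(x_1(\mu),x_2(\mu))$ is bounded. Its cluster points lie on the axes if $b_1\neq b_2$, and on the diagonal if $b_1=b_2$. At all these points $\theta\geqslant1/2$, so $x_3(\mu)=b_3^+/(\theta+\mu)$ is bounded. Thus no $b$ admits an EFE with center $0$. Nevertheless, $S(3,3,0)$ contains $(2,1,t)$ for all $t\geqslant0$.

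EXAMPLE 5.4. *Theorem 3.2 does not extend to all continuous $P_0$-functions.*

Let $s=(1-x_1)^+$ and $f(x)=(x_1,\ sx_2-\sqrt s)$. The first complementarity condition in $NCP(a,b)$ gives $x_1=\max\{a_1,b_1\}$. If this number is less than $1$, the second condition is solvable. Otherwise the problem is feasible only when $b_2\leqslant0$, and it is then solvable. So every feasible problem has a solution. For the feasible data $a=0$, $b=(1,0)$, however, the trajectory has $s=\mu/(1+\mu)$ and $x_2(\mu)=\sqrt s/(s+\mu)\to\infty$.

## 6. Final Remarks

For continuous $P_0$-functions, the absence of an exceptional family is equivalent to solvability for almost every right-hand side. Its persistence under small changes of the right-hand side, with arbitrary centers, is equivalent to a nonempty bounded solution set. For matrices in $P_0\cap Q_0$ the test is exact for every right-hand side. Example 5.2 shows that exactness for every right-hand side fails in general, even for convex polynomial components.

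These results do not provide a finite procedure for detecting an EFE of a nonlinear function. Two further questions are left open. One is to describe all $P_0$-matrices, including those outside $Q_0$, for which every solvable problem is free of exceptional families. The other is to obtain comparable converses for the implicit complementarity problem studied in [10, 14].
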